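\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\Oh}[1]{\mathrm{O}\!\left(#1\right)}
\newcommand{\Om}[1]{\mathrm{\Omega}\!\left(#1\right)}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\pagestyle{plain}
\title{The Communication Cost of Allocating Keys in a MapReduce Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To deliver all key--value pairs of a MapReduce step in one hop without
overloading any of the $p$ processors, the processors must agree where
each key goes. Sanders achieves this with one counting message per pair
and suggests that sampling might reduce the cost below about $\log p$
bits per pair. Let each processor hold $h$ pairs and accept $L\geq3h$, and
let a key have at most $d$ pairs, where $\mathrm{polylog}\,p\leq d\leq h$.
For protocols in the coordinator model that never split a key, we determine
the optimal number of bits per pair up to an additive $\mathrm{O}(\log\log p)$.
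If $L=\mathrm{O}(h)$, $h=o(d\log p)$, and $h\leq p^{1-\epsilon}$, it is
$\log(p/h)-o(\log p)$, and the counting messages are optimal up to a
constant factor. If moreover $h\leq p^{1/3-\epsilon}$, even a shuffle that
may err and forward (indivisible) pairs needs $\mathrm{\Omega}(\log p)$
control bits or $\mathrm{\Omega}(1)$ extra hops per pair.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A MapReduce step \cite{DG08} turns its input into key--value pairs,
brings pairs with equal keys together (\emph{shuffling}), and reduces each
resulting group. Sanders \cite{San20} shows how to do this on $p$ processing
elements (PEs) with bottleneck communication volume
$\Theta(m/p+\hat m+\log p)$. Here $m$ is the total data volume and $\hat m$
is the largest volume handled by one call of a user function.

The simplest shuffle sends each pair to a PE obtained by hashing its key.
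It needs no coordination, and it meets the bound if $m=\Om{\hat mp\log p}$.
With less slack, some PE may receive $\Theta(\log p/\log\log p)$ times its
share. Sanders therefore precedes the delivery with a \emph{counter exchange}
\cite[Section~6]{San20}. Every pair is announced by a short message, the keys
are allocated to PEs, and a reply tells the sender where the pair should go.
For small pairs, this takes about as much communication as the delivery.
In his conclusions, Sanders proposes to compress the announcements to
roughly $\log p$ bits each. He adds that one might do better still by
sampling, since approximate balance is enough.

There is good reason to hope so. A tiny sample reveals all frequent keys
and their frequencies, and a balanced allocation can be computed from it.
However, each PE must then find out which parts of this allocation concern it.
We show that this second task is expensive, however the allocation is chosen.

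We measure volume in pairs and take keys from a universe of size between $p^3$
and $p^{\mathrm{O}(1)}$. An input is \emph{admissible} if each PE holds at most
$h$ pairs and each key occurs in at most $d$ pairs. For pairs of constant size,
$h$ and $d$ play the roles of $m/p$ and $\hat m$. We use the \emph{coordinator
model} with shared randomness. Each PE has a channel to the \emph{network},
which has no input but may compute anything. Only the bits on the channels are
counted. In an \emph{allocation protocol}, each PE ends by naming a destination
for each of its pairs, and on admissible inputs equal keys must always get equal
destinations. The protocol has \emph{cost} $c$ for \emph{capacity} $L$ if, on
every admissible input, with probability at least $1/2$, no PE is the
destination of more than $L$ pairs and at most $c\,ph$ bits are communicated.

Our main result determines the optimal cost.%
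\footnote{We write $\log$ for $\log_2$, $\log^+x$ for $\max(0,\log x)$, and
$\Po(\mu)$ for a Poisson variable with mean $\mu$. Asymptotic statements refer
to $p\to\infty$. We have not optimized the powers of $\log p$.}

\begin{theorem}\label{thm:main}
Let $\log^4p\leq d\leq h$ and $L\geq3h$, and define
\begin{equation}\label{eq:F}
  F=\int_0^1\log^+\frac{s(u)}{h}\,\mathrm{d}u
  \quad\text{with}\quad
  s(u)=p\cdot\Pr\left[\Po\!\left(\frac{uh}{d}\right)>\frac Ld\right].
\end{equation}
Every allocation protocol for capacity $L$ has cost at least
$F-\Oh{\log\log p}$. If $d\geq\log^{32}p$, there is an allocation protocol
with cost $F+\Oh{\log\log p}$.
\end{theorem}

Roughly, $s(u)$ is the number of PEs that overflow when all keys have
$d$ pairs and a fraction $u$ of them is placed by hashing.
Two special cases explain the formula.

First, let $L=\Oh h$ and $h=o(d\log p)$, so that the slack is too small for
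hashing. Then $F=\log^+(p/h)-o(\log p)$. For $h=p^{o(1)}$, this says that
$\log p$ bits per pair cannot be improved even by a constant factor. For
$h\leq p^{1-\epsilon}$, it implies that allocation takes $\Om{m/p}$ words per PE
on a distributed-memory machine (see Section~\ref{ss:prelim}). The counter
exchange matches this bound.

Second, let $d=h=p^\eta$ and $L=\beta h\log p/\log\log p$ for positive constants
$\eta$ and $\beta$. Hashing achieves $\beta=1+o(1)$ without communication,
and (\ref{eq:F}) becomes
$$F=\left(\max(0,1-\eta-\beta)+o(1)\right)\log p.$$
Thus for $\eta<1/2$, merely halving the bottleneck of hashing costs
$\Om{\log p}$ bits per pair.

One could also give up the separate allocation phase. A PE might send some pairs
on a guess, learn from the response, and rely on others to forward misdirected
pairs. To cover this, a \emph{shuffle protocol} may interleave control bits with
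\emph{moves}. In a move, a PE selects one of the pairs it holds and names a
destination, and the network delivers the pair there. The network sees the key
and the destination, and neither is charged as control bits. By convention,
every pair is moved at least once, possibly to its own PE.

\begin{theorem}\label{thm:robust}
Let $\log^4p\leq d\leq h$, $L\geq3h$, and $(L/d)\log(L/h)=o(\log p)$.
Suppose that on every admissible input, with probability at least $1/2$, a
shuffle protocol brings equal keys together, delivers at most $L$ pairs to each
PE, and uses at most $c\,ph$ control bits and $(1+f)ph$ moves. Then
$$c+2f\log p\;\geq\;\frac12\log\frac{p}{h^3}-o(\log p).$$
If each PE sends off its initial pairs in the order in which they are stored,
then $h^3$ can be replaced by $h$.
\end{theorem}

With $f=0$, the last statement also covers allocation protocols that are allowed
to split a key with some probability. Neither theorem changes the asymptotic
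cost of a whole MapReduce step. They show that, for small pairs and in the
stated ranges, the overhead of balancing cannot be made a lower-order term.

Section~\ref{s:related} reviews earlier work. Section~\ref{s:lb} proves the lower
bound of Theorem~\ref{thm:main}. The idea is that a cheap protocol lets us
reconstruct much of the allocation from the conversations of a few PEs, whereas
no function with such a short description balances random keys.
Section~\ref{s:robust} extends this idea to Theorem~\ref{thm:robust}.
Section~\ref{s:upper} gives the matching protocol, and
Section~\ref{s:conclusion} lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{s:related}

Parallel database systems have long handled skew by computing a partition from a
sample and giving it to all PEs \cite{DNSS92}. Similarly, algorithms for skewed
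joins assume that the frequent keys are globally known \cite{BKS16}. Such tables
can have $\Om p$ entries, which is affordable when $m/p$ is much larger than $p$.
The counter exchange of \cite{San20} does not need this assumption. The proposal
to compress it rests on the duplicate detection algorithm of Sanders, Schlag, and
M\"uller \cite{SSM13}. We know of no earlier lower bound for the allocation problem.

Communication lower bounds for MapReduce, such as \cite{ASSU12,BKS16,LMA15},
concern the data that has to reach the reducers. Bounds for parallel
balls-into-bins games \cite{LW16} treat each ball as a single agent, whereas a key
has many holders that do not know each other. Lower bounds in the coordinator
model, e.g., for set disjointness \cite{PVZ12,BEOPV13}, concern a prescribed
function of the input. An allocation protocol can choose among many correct
answers, and a sample suffices to find one.

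Two lines of work are technically closest to ours. The first is the space lower
bound for perfect hash functions \cite{Meh82,FK84} and its version for bins of
larger capacity (see \cite{BBD09}). Lemma~\ref{lem:table} is a variant of it.
It applies directly when one table is broadcast, but not when PEs can ask
questions. The second is lopsided set disjointness \cite{MNSW98,Pat11}, which
explains why comparing $h$ keys with a given list of $s$ exceptions takes on the
order of $h\log(s/h)$ bits. However, a protocol need not be organized around a
default allocation and a list of exceptions. Our contribution is to extract a
table from an arbitrary protocol. Like the richness method of \cite{MNSW98}, we
start from the set of keys that a player might hold given its transcript.

Our upper bound combines known tools. It uses per-bin thresholds on random ranks,
as in the external hashing of Gonnet and Larson \cite{GL88} and in bumped
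retrieval \cite{DHSW22}. It also uses per-block hash seeds \cite{BBD09} and
Elias--Fano coding \cite{Eli74}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{s:lb}

\subsection{Protocols and Tail Estimates}\label{ss:prelim}

Once the random bits are fixed, the network is a deterministic machine that serves
one channel at a time. The \emph{record} $\Pi_i$ of PE $i$ is everything that has
passed through its channel. As usual, the record determines which side acts next,
what type of action it takes, and whether the channel is closed. So the complete
records of a PE form a prefix-free set. The actions and outputs of a PE are
functions of its local input and its record. A local input is \emph{compatible}
with a record if it makes the PE act as recorded. The inputs that produce a given
run, or a given prefix of a run, are exactly those in which each local input is
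compatible with its record.

This model can simulate a message-passing algorithm that runs for
$p^{\mathrm{O}(1)}$ clock cycles on words of $\Oh{\log p}$ bits. Initially and
after each word sent or received, a PE tells the network when it will send next if
nothing arrives. The network processes these events in time order. A PE that
communicates $v$ words then has a record of $\Oh{(v+1)\log p}$ bits, including
addresses and times. Hence cost $\Om{\log p}$ implies $\Om h$ words per PE on average.

From now on, let $\Lambda=\lceil\log p\rceil$, $\lambda=h/d$, and $\ell=L/d$, so that
$\ell\geq3\lambda\geq3$. Let $X$ be a Poisson variable or a sum of independent
variables with values in $[0,1]$. If $\E X\leq\mu\leq k$, the Chernoff bound gives
$$\Pr[X\geq k]\leq B(\mu,k):=e^{-\mu}(e\mu/k)^k.$$
For $\ell>2\Lambda$ we have $B(\lambda,\ell)\leq e^{-0.43\ell}\leq p^{-1.2}$.
Then $F=0$, and hashing succeeds without communication.
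We can therefore assume $\ell\leq2\Lambda$ throughout.
For $1/\Lambda\leq\mu\leq\lambda$, the numbers
\begin{equation}\label{eq:tails}
  \Pr[\Po(\mu)>\ell+8],\qquad\Pr[\Po(\mu)>\ell],\qquad B(\mu,\ell-2)
\end{equation}
then agree up to factors $\Lambda^{\mathrm{O}(1)}$. Indeed, each tail is within a
constant factor of its first term, and Stirling's formula gives
$\Pr[\Po(\mu)=k]=\Theta(B(\mu,k)/\sqrt k)$. Also, the derivative $\ln(\mu/k)$ of
$\ln B(\mu,k)$ with respect to $k$ has absolute value $\Oh{\log\Lambda}$ for
$1\leq k\leq\ell+9$. Finally, the integrand in (\ref{eq:F}) is nondecreasing and
lies in $[0,\Lambda]$, so
\begin{equation}\label{eq:riemann}
  F\leq\frac1\Lambda\sum_{r=1}^{\Lambda}\log^+\frac{s(r/\Lambda)}h\leq F+1.
\end{equation}

\subsection{Random Inputs and Short Tables}\label{ss:input}

For the lower bounds we can assume $h\leq p/\Lambda^2$, since they are trivial
otherwise. Let $n=\lceil(1+1/\Lambda)p/d\rceil$ and $N=hn$. Then
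$$\lambda p\leq N\leq(1+2/\Lambda)\lambda p\leq p\Lambda.$$
We create $h$ \emph{columns} of $n$ keys each. For $j\in1..h$ and $a\in1..n$, the key
$\kappa(j,a)$ is drawn independently and uniformly from a fixed set $U$ of $p^3$ keys.
We call these $N$ keys \emph{active}. PE $i$ gets one key from each column:
its $j$-th pair has key $x_{ij}=\kappa(j,a_{ij})$, where the $a_{ij}\in1..n$ are
independent and uniform. All values are equal.

The input is \emph{regular} if the active keys are distinct and each occurs at least
$(1-3/\Lambda)d$ and at most $d-1$ times. The number of occurrences is binomial with
mean $p/n$, and $d\geq\log^4p$. So Chernoff bounds show that the input is regular with
probability $1-o(1)$. Regular inputs are admissible. By averaging, we can fix the
random bits of a protocol so that, with probability at least $1/2-o(1)$, the input is
regular and the protocol meets all its guarantees. We call such a run
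\emph{successful}.

A \emph{table} is a partial function $T$ from $(1..h)\times U$ to $1..p$.
It \emph{places} the active key $\kappa(j,a)$ on PE $T(j,\kappa(j,a))$, if this is defined.

\begin{lemma}\label{lem:table}
The probability that a fixed table places at least $\mu p$ active keys, and at most
$k$ on each PE, is at most $2^h\exp(-p\Pr[\Po(\mu)>k])$.
\end{lemma}
\begin{proof}
Condition on the numbers $N_j$ of placed keys in the columns, where
$\sum_jN_j\geq\mu p$. The destinations of these keys are independent, and they are
identically distributed within a column. Let $q$ be the probability that no PE gets
more than $k$ of them. Now replace each $N_j$ by an independent $\Po(N_j)$ variable.
A Poisson variable with integer mean is at most its mean with probability at least
$1/2$. So in the new experiment, no PE gets more than $k$ keys with probability at
least $2^{-h}q$.

In this experiment, the loads are independent Poisson variables whose means $\mu_v$
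sum to at least $\mu p$. The function $G(y)=\Pr[\Po(y)\leq k]$ is the survival
function of a gamma distribution with shape $\lfloor k\rfloor+1$. It is therefore
decreasing and log-concave, and
$2^{-h}q\leq\prod_vG(\mu_v)\leq G(\mu)^p\leq e^{-p(1-G(\mu))}$.
\end{proof}

\subsection{Extracting a Table from a Protocol}

Consider an allocation protocol with cost $c\leq\Lambda$ and with its random bits
fixed as above. A PE is \emph{quiet} if its record has at most $h\Lambda^3$ bits.
In a successful run, all but $p/\Lambda^2$ PEs are quiet. Let $V_i\subseteq U$ be the
union of all local inputs that consist of $h$ distinct keys from $U$ and are
compatible with $\Pi_i$. These are the keys that PE $i$ might hold.
The \emph{popularity} of a key $x$ is
$$\gamma(x)=\frac1p\left|\{i:\text{PE $i$ is quiet and }x\in V_i\}\right|.$$
We show that low popularity has to be paid for with communication, and that only few
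active keys can have high popularity.

\begin{lemma}\label{lem:pay}
With probability $1-o(1)$, the run is unsuccessful or satisfies
$$\sum_i|\Pi_i|\;\geq\sum_{i\text{ quiet}}\;\sum_{j=1}^h\log\frac1{\gamma(x_{ij})}\;-ph-\Lambda.$$
\end{lemma}
\begin{proof}
Fix distinct active keys. Any tuple $\Pi$ of complete records determines the sets $V_i$
and the function $\gamma$. For quiet $i$, let $z^\Pi_{ij}(a)=1/\gamma(\kappa(j,a))$ if
$\kappa(j,a)\in V_i$, and let $z^\Pi_{ij}(a)=0$ otherwise. For all other $i$, let
$z^\Pi_{ij}(a)=1$. Then $\sum_iz^\Pi_{ij}(a)\leq2p$ for all $j$ and $a$.
For fixed $\Pi$, the inequality of arithmetic and geometric means gives
$$\E\prod_{i,j}z^\Pi_{ij}(a_{ij})=\prod_{i,j}\frac1n\sum_az^\Pi_{ij}(a)\leq2^{ph}.$$
Write $|\Pi|=\sum_i|\Pi_i|$. Kraft's inequality gives $\sum_\Pi2^{-|\Pi|}\leq1$.
By Markov's inequality, with probability at least $1-1/p$ we have
$$\sum_\Pi2^{-|\Pi|}\prod_{i,j}z^\Pi_{ij}(a_{ij})\leq2^{ph+\Lambda}.$$
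Keep only the term of the actual records, for which $x_{ij}\in V_i$, and take logarithms.
\end{proof}

For $r\in1..\Lambda$, let $s_r=p\Pr[\Po(r\lambda/\Lambda)>\ell+8]$ and
$\gamma_r=h\Lambda^5/s_r$.

\begin{lemma}\label{lem:popular}
With probability $1-o(1)$, the run is unsuccessful or, for every $r\in1..\Lambda$,
fewer than $rN/\Lambda$ active keys have popularity at least $\gamma_r$.
\end{lemma}
\begin{proof}
Fix $r$. If $\gamma_r>1$ there is nothing to prove, so let $s_r\geq h\Lambda^5$.
Put $t=\lceil2\Lambda/\gamma_r\rceil\leq3s_r/(h\Lambda^4)$.
A sequence of at most $t$ PE numbers, each with a complete record of at most
$h\Lambda^3$ bits, defines a table as follows. Given $(j,x)$, find the first PE $i$ in
the sequence with $x\in V_i$. Take the lexicographically first local input that
witnesses $x\in V_i$. Return the destination that PE $i$ names for $x$ with this input
and this record.

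This family of tables does not depend on the active keys, and it has at most
$2^{2h\Lambda^3t}\leq2^{6s_r/\Lambda}$ members. By Lemma~\ref{lem:table}, the probability
that one of them places $rN/\Lambda$ or more active keys, with at most $\ell+8$ on each
PE, is at most $2^{6s_r/\Lambda+h}e^{-s_r}\leq e^{-s_r/2}$. Summed over $r$, this is
$o(1)$. It remains to find such a table whenever a successful run violates the claim.

Draw $t$ PEs independently and uniformly, and keep the quiet ones with their actual
records. A key with popularity at least $\gamma_r$ stays unplaced with probability at
most $e^{-2\Lambda}<1/N$. So some draw places all such active keys.

Suppose the resulting table places an active key $x$ by means of PE $i$ and the local
input $S$. Replace the actual input of PE $i$ by $S$. Each key gains at most one
occurrence, so the new input is admissible. All records stay the same. Some other PE
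also holds $x$, and its output does not change. Since the protocol never splits a key,
the table returns the actual destination of $x$. Every active key has at least
$(1-3/\Lambda)d$ pairs. Hence the table places at most
$\ell/(1-3/\Lambda)\leq\ell+8$ active keys on each PE.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take a successful run that satisfies the conclusions of both lemmas. Let
$y(x)=\min(\Lambda,\log(1/\gamma(x)))$, and let $\bar y$ be its average over the active
keys. The numbers $y_r=\log^+(1/\gamma_r)\leq\Lambda$ are nondecreasing in $r$.
By Lemma~\ref{lem:popular}, at least a fraction $1-r/\Lambda$ of the active keys has
$y(x)\geq y_r$. With (\ref{eq:tails}) and (\ref{eq:riemann}), we obtain
$$\bar y\geq\frac1\Lambda\sum_{r=1}^{\Lambda-1}y_r\geq F-\Oh{\log\Lambda}.$$
By regularity and $dN\geq ph$,
$$\sum_{i,j}y(x_{ij})\geq(1-3/\Lambda)\,dN\bar y\geq ph(\bar y-3).$$
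The PEs that are not quiet contribute at most $(p/\Lambda^2)h\Lambda\leq ph$ to this sum.
Lemma~\ref{lem:pay} now gives $c\geq\bar y-6$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Errors and Forwarding}\label{s:robust}

The table above trusts every compatible local input. This is no longer sound if a
protocol can err or correct a destination later. We need to know where a PE sends $x$
on a \emph{typical} compatible input. A table cannot compute this directly, because it
does not know the active keys. Nor is it enough to store one actual local input and
vary a single key in it: a checksum of $\Oh{\log p}$ bits would make all these
variations incompatible. Instead, we hide each actual key in a list of decoys and let
the table average over the lists. The protocol can defeat this only by sending enough
information to single out the actual keys within the lists.

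We now prove Theorem~\ref{thm:robust}. Fix a small constant $\theta>0$. It suffices to
prove the inequality for large $p$ with $14\theta\Lambda$ in place of $o(\log p)$.
So we can assume $c\leq\Lambda$, $f\leq1$, and $h\leq p^{1-2\theta}$. Let
$$M=\left\lfloor\sqrt{p^{1-\theta}/h}\right\rfloor.$$
We use the input distribution and the fixed random bits from Section~\ref{ss:input}.
We generate $a_{ij}$ by drawing a \emph{list} of $M$ independent uniform elements of
$1..n$ and selecting the entry at a uniform position $\sigma_{ij}\in1..M$.
The other entries are the \emph{decoys}. They have no influence on the run.

Consider the moment when PE $i$ has selected its $j$-th pair for the first move of that
pair, but has not yet shown key and destination. For $x\in U$ and $v\in1..p$, let
$Z_{ij}(x,v)$ count the ways to choose one position in each of the other $h-1$ lists of
PE $i$ such that the following holds. The resulting local input, with $x$ as its $j$-th
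key, is compatible with the record so far, and it makes the PE name destination $v$.
Let $\hat Z_{ij}$ be $\sum_{a,v}Z_{ij}(\kappa(j,a),v)$ rounded up to a power of two, and put
$$w_{ij}(x,v)=Z_{ij}(x,v)/\hat Z_{ij},\qquad w_{ij}(x)=\sum_vw_{ij}(x,v).$$
The pair is \emph{late} if the record already contains more than $h\Lambda^3$ control
bits. Otherwise it is \emph{exposed} if $w_{ij}(x_{ij})>M/n$, and \emph{blind} if
$w_{ij}(x_{ij})\leq M/n$. A successful run has at most $ph/\Lambda^2$ late pairs.
The next lemma says that nearly all blind pairs have to be forwarded.

\begin{lemma}\label{lem:blind}
With probability $1-o(1)$, the run is unsuccessful or has at most $(f+11\theta)ph$ blind pairs.
\end{lemma}
\begin{proof}
We use a standard martingale bound. Let $Y_1,Y_2,\ldots$ be a finite adapted sequence
with values in $[0,1]$. Let $Y$ be its sum, and let $\tilde Y$ be the sum of the
expectations of the $Y_k$ conditioned on the past. By convexity, both
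$\exp(Y-(e-1)\tilde Y)$ and $\exp((1-1/e)\tilde Y-Y)$ have expectation at most $1$.
Hence, except with probability $2e^{-3\Lambda}$,
\begin{equation}\label{eq:mart}
  Y\leq2\tilde Y+3\Lambda\quad\text{and}\quad\tilde Y\leq2Y+6\Lambda.
\end{equation}

\emph{The weights predict the traffic.}
Let $\omega_{ij}(x,v)=w_{ij}(x,v)$ if the pair is not late and $w_{ij}(x)\leq M/n$.
Otherwise let $\omega_{ij}(x,v)=0$. For an active key $x=\kappa(j,a)$, let
$W(x,v)=\sum_i\omega_{ij}(x,v)$, and let $C(x,v)$ count the blind pairs with key $x$
whose first move goes to $v$.

Fix $j$, and condition on distinct active keys and on all lists outside column $j$.
The local inputs are then independent. They remain so when we also condition on the run
up to the moment considered above, since this restricts each local input separately.
At that moment, $a_{ij}$ and the other $h-1$ positions of PE $i$ are uniformly
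distributed over the compatible choices. So the conditional probability that the pair is
blind, has key $x$, and goes to $v$ lies between $\omega_{ij}(x,v)$ and
$2\omega_{ij}(x,v)$. Apply (\ref{eq:mart}) to the first moves of column $j$ in the order
in which they occur. Take a union bound over the $Np$ choices of $(j,a,v)$.
With probability $1-o(1)$, all of them satisfy
\begin{equation}\label{eq:CW}
  C(x,v)\leq4W(x,v)+3\Lambda\quad\text{and}\quad W(x,v)\leq2C(x,v)+6\Lambda.
\end{equation}

\emph{A few PEs predict the weights.}
Fix a successful run with (\ref{eq:CW}). Draw $t=M\Lambda^3$ PEs $i_1,\ldots,i_t$
independently and uniformly, and define
$$\hat W_j(x,v)=\frac pt\sum_{k=1}^t\omega_{i_kj}(x,v)\qquad\text{for all }x\in U.$$
Each drawn PE contributes at most $pM/(tn)\leq d/\Lambda^3$. For $x=\kappa(j,a)$, the
expectation of $\hat W_j(x,v)$ is $W(x,v)$. Apply (\ref{eq:mart}) after scaling, again
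with a union bound, and combine the result with (\ref{eq:CW}). This shows that some draw
satisfies, for all $x=\kappa(j,a)$ and all $v$,
\begin{equation}\label{eq:CWhat}
  C(x,v)\leq8\hat W_j(x,v)+\mathrm{O}(d/\Lambda^2)
  \quad\text{and}\quad
  \hat W_j(x,v)\leq4C(x,v)+\mathrm{O}(d/\Lambda^2).
\end{equation}
Let $T(j,x)$ be the least $v$ with $\hat W_j(x,v)\geq\theta d$, if there is one.
If $T$ places an active key $x$ on $v$, then $C(x,v)\geq\theta d/5$.
Since $v$ receives at most $\ell d$ pairs, $T$ places at most $5\ell/\theta$ active keys
on each PE.

\emph{The table is short.}
To describe $T$, we give for each drawn PE its number, its record until it exceeds
$h\Lambda^3$ control bits, the $hM$ keys that its lists refer to, and the exponents of
its numbers $\hat Z_{ij}$. A PE sends at most $h+L$ pairs and receives at most
$L\leq2h\Lambda$, so this part of its record has $\mathrm{O}(h\Lambda^3)$ bits.
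Each exponent has $\Oh\Lambda$ bits. Altogether,
$\mathrm{O}(hM^2\Lambda^6)=\mathrm{O}(p^{1-\theta}\Lambda^6)$ bits determine $T$ without
further reference to the active keys.

For $k=\lfloor5\ell/\theta\rfloor+1$, the hypothesis $\ell\log(\ell/\lambda)=o(\Lambda)$ gives
$$\Pr[\Po(\theta\lambda)>5\ell/\theta]\geq e^{-\theta\lambda}(\theta\lambda/k)^k=p^{-o(1)}.$$
Apply Lemma~\ref{lem:table} with a union bound over all descriptions. With probability
$1-o(1)$, none of these tables places $\theta N$ or more active keys with at most
$5\ell/\theta$ on each PE. In that case $T$ places fewer than $\theta N$ active keys,
and these have at most $\theta Nd$ pairs.

By (\ref{eq:CWhat}), each unplaced key has at most $9\theta d$ blind pairs whose first move
goes to the final PE of that key. At most $f\,ph$ pairs are first moved to a PE other than
their final one. So there are at most $10\theta Nd+f\,ph\leq(f+11\theta)ph$ blind pairs.
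\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We use the run to compress the positions $\sigma_{ij}$. Let
$$E_{ij}=\{a:w_{ij}(\kappa(j,a))>M/n\}.$$
Since $\sum_aw_{ij}(\kappa(j,a))\leq1$, this set has at most $n/M$ elements. It is
independent of the decoys in list $(i,j)$. So $\Lambda$ or more of these decoys lie in
$E_{ij}$ with probability at most $1/\Lambda!$. With probability $1-o(1)$, this happens
for no list. Hence, with probability at least $1/2-o(1)$, the run is successful, has this
property, and satisfies the bound of Lemma~\ref{lem:blind}.

We encode such a run for a decoder that knows the active keys and all lists and that
simulates the network. The code starts with the final PE of every active key, which takes
$N\Lambda=\Oh{ph}$ bits. It continues with the actions of the PEs in time order.
Control bits are copied. A move is encoded in three parts:
\begin{enumerate}
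\item The selected pair is identified among the at most $h+L$ pairs at the PE. This takes
  $\log h+\Oh{\log\Lambda}$ bits.
\item For a first move, a flag tells whether the pair is exposed. If it is, we give the
  rank of $\sigma_{ij}$ among the list positions whose entry lies in $E_{ij}$. The decoder
  can compute $E_{ij}$ at this point, so $\Oh{\log\Lambda}$ bits suffice. Otherwise we give
  $\sigma_{ij}$ in $\lceil\log M\rceil$ bits. In both cases the decoder learns the key.
\item A flag tells whether the destination is the final PE of the key. If not, the
  destination follows in $\Lambda$ bits. This happens at most $f\,ph$ times, because the
  pair must then move again.
\end{enumerate}
The decoder recovers all $\sigma_{ij}$. Given the active keys and the lists, they are
uniformly distributed over $M^{ph}$ possibilities. We have encoded a constant fraction of
the outcomes, so some code has at least $ph\log M-\Oh1$ bits. Dividing by $ph$ yields
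$$c+(1+f)\log h+f\Lambda+(f+12\theta)\log M+\Oh{\log\Lambda}\;\geq\;\log M.$$
Since $hM\leq p$, it follows for large $p$ that
$$c+2f\log p\;\geq\;\log\frac Mh-13\theta\Lambda\;\geq\;\frac12\log\frac p{h^3}-14\theta\Lambda.$$
If first moves occur in storage order, a flag replaces part (1) for them.
This saves $\log h$ bits per pair and proves the last statement.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Allocation by Bumping}\label{s:upper}

The integral in (\ref{eq:F}) suggests that keys should not all pay the same.
We give each key a random rank and let low ranks keep their hashed destination whenever
possible. A key with relative rank $u$ then has to be checked against only about $s(u)$
overflowing PEs.

Partition the PEs into \emph{blocks} of between $\Lambda^2$ and $2\Lambda^2$ PEs.
The shared randomness gives each key a \emph{home} in $1..p$, a \emph{rank} in
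$1..\Lambda$, and, for each of $\Lambda$ \emph{seeds}, a \emph{bucket} in $1..\Lambda^8$.
All these choices are independent and uniform. A key belongs to the block of its home.
The \emph{weight} of a set of keys is the number of their pairs.

First, each pair is sampled with probability $\rho=\Lambda^{30}/d$, and the sampled keys
are sent to the network. The network estimates weights by dividing sample counts by $\rho$.
For each block, it picks a seed under which each bucket of the block has estimated weight
at most $1.6d$. If there is none, it picks any seed. Let $O_r$ be the set of homes whose
keys of rank at most $r$ have estimated weight above $L-d/2$. A key of rank $r$ is
\emph{bumped} if its home is in $O_r$. All other keys go to their homes. The network groups
the bumped keys of a block by bucket. It assigns these groups one by one to the PE of the
block that currently has the least estimated load.

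The PEs then look up their pairs. Let
$$s'_r=p\,B(r\lambda/\Lambda,\ell-2)\qquad\text{and}\qquad Q_r=\min(p,\lceil\Lambda s'_r\rceil).$$
For each rank $r$, a PE sends the homes of its pairs of that rank modulo $Q_r$, in sorted
order. To do so, it splits the range into $\lceil h/\Lambda\rceil$ intervals of nearly equal
length. It sends the number of residues in each interval in unary, followed by their offsets.
For each residue, the network answers whether some home in $O_r$ has it. If so, the PE sends
the complete home, unless $Q_r=p$ and the residue already identifies it. The network then says
whether the key is bumped. For a bumped key it sends the seed, receives the bucket, and returns
the destination relative to the block.

\begin{lemma}\label{lem:upper}
If $\log^{32}p\leq d\leq h$ and $3\lambda\leq\ell\leq2\Lambda$, this is an allocation
protocol with cost $F+\Oh{\log\log p}$ for capacity $L$.
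\end{lemma}
\begin{proof}
A destination depends only on the key and on decisions made before the lookups.
So no key is ever split.

\emph{Load.}
By a Chernoff bound, with probability $1-o(1)$ each block has weight at most $1.1h$ per PE,
and thus at most $2\Lambda^3d$ in total. Consider such a block and one seed. Sum the products
of weights over all ordered pairs of distinct keys that share a bucket. The expectation is at
most $(2\Lambda^3d)^2/\Lambda^8=4d^2/\Lambda^2$. A bucket of weight $b>1.5d$ contributes at
least $b(b-d)>0.75d^2$. So the seed produces such a bucket with probability at most
$6/\Lambda^2$. With probability $1-o(1)$, every block has a seed that produces none.

For a given seed, call the keys with the same home, rank, and bucket a \emph{cell}.
The sample count of a cell has mean at most $2\Lambda^{33}$. It deviates from its mean by
more than $\Lambda^{18}$ with probability $e^{-\mathrm{\Omega}(\Lambda^3)}$. So with
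probability $1-o(1)$, all cell weights are estimated within $d/\Lambda^{12}$. A block has at
most $2\Lambda^{11}$ cells per seed, and hence any union of them is estimated within $d/10$.
Assume from now on that all these events occur. In particular, the network finds a suitable
seed for each block.

A PE that gets no bumped group has estimated load at most $L-d/2$. A PE that gets a group had
estimated load at most $1.2h$ before, and has at most $1.2h+1.6d\leq2.8h$ afterwards.
In both cases its true load is at most $L$.

\emph{Communication.}
The sample takes $\Oh{p+\rho\,ph\Lambda}=o(ph)$ bits in expectation. The unary counts take
$\Oh{ph}$ bits. By (\ref{eq:tails}), an offset for rank $r$ has
$\log^+(s(r/\Lambda)/h)+\Oh{\log\Lambda}$ bits. By (\ref{eq:riemann}), all offsets together
have at most $ph(F+\Oh{\log\Lambda})$ bits in expectation. Ranks of distinct keys are
independent, so the variance of this total is $\mathrm{O}(phd\Lambda^2)=o((ph)^2)$.

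It remains to count complete homes. Consider a key $x$ of rank $r$. At every home in $O_r$,
the keys other than $x$ with rank at most $r$ have weight above $L-2d$. The set of homes with
this property is independent of the home of $x$, and its expected size is at most $s'_r$.
A residue class contains at most $2p/Q_r$ homes. So if $Q_r<p$, the residue of $x$ meets this
set with probability at most $2s'_r/Q_r\leq2/\Lambda$. By Markov's inequality, complete homes
take at most $20ph$ bits except with probability $1/10+o(1)$. All remaining messages have
$\Oh{\log\Lambda}$ bits per pair. Applying Markov's inequality to the sample and Chebyshev's
inequality to the offsets, all bounds hold together with probability $9/10-o(1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The sample and the decisions of the
network have $p\Lambda^{\mathrm{O}(1)}$ bits in expectation. For $h\geq p^{1+\epsilon}$, an
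ordinary PE can therefore collect the sample and broadcast the decisions at $o(1)$ bits per
pair. This is the familiar regime in which sampling works.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work}\label{s:conclusion}

Consider small pairs, a capacity of $\Oh{m/p}$, and
$\mathrm{polylog}\,p\leq\hat m\leq m/p$. If $m$ exceeds a suitable multiple of
$\hat mp\log p$, hashing balances the shuffle. If $m/p\geq p^{1+\epsilon}$, a table computed
from a sample can be broadcast. If $m=o(\hat mp\log p)$ and $m/p\leq p^{1-\epsilon}$, no
allocation protocol improves on the counter exchange of \cite{San20} by more than a constant
factor. The lower bound holds even though a sample reveals all the keys, because the sample
does not reveal who holds them.

Several gaps remain. Our matching protocol lets the network compute. It would be useful to
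know the best leading constant when the network only routes and every message carries a full
address. For protocols that may err, Theorem~\ref{thm:robust} loses a factor of two, because
each PE in the table brings its own lists. For arbitrary sending orders, it is nontrivial only
for $h<p^{1/3}$, since the order can itself carry information. Finally, our proofs need keys
with polylogarithmically many pairs. For constant $\hat m$, a sample no longer reveals the
keys, and we do not know the optimal cost.

\begin{thebibliography}{99}

\bibitem{ASSU12}
F.~N. Afrati, A.~Das~Sarma, S.~Salihoglu, and J.~D. Ullman.
\newblock Upper and lower bounds on the cost of a map-reduce computation.
\newblock arXiv:1206.4377, 2012.

\bibitem{BKS16}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Communication cost in parallel query processing.
\newblock arXiv:1602.06236, 2016.

\bibitem{BBD09}
D.~Belazzougui, F.~C. Botelho, and M.~Dietzfelbinger.
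\newblock Hash, displace, and compress.
\newblock In {\em European Symposium on Algorithms (ESA)}, 2009.

\bibitem{BEOPV13}
M.~Braverman, F.~Ellen, R.~Oshman, T.~Pitassi, and V.~Vaikuntanathan.
\newblock A tight bound for set disjointness in the message-passing model.
\newblock In {\em IEEE Symposium on Foundations of Computer Science (FOCS)}, 2013.

\bibitem{DG08}
J.~Dean and S.~Ghemawat.
\newblock {MapReduce}: Simplified data processing on large clusters.
\newblock {\em Communications of the ACM}, 51(1):107--113, 2008.

\bibitem{DNSS92}
D.~J. DeWitt, J.~F. Naughton, D.~A. Schneider, and S.~Seshadri.
\newblock Practical skew handling in parallel joins.
\newblock In {\em Conference on Very Large Data Bases (VLDB)}, 1992.

\bibitem{DHSW22}
P.~C. Dillinger, L.~H\"ubschle-Schneider, P.~Sanders, and S.~Walzer.
\newblock Fast succinct retrieval and approximate membership using ribbon.
\newblock In {\em Symposium on Experimental Algorithms (SEA)}, 2022.

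\bibitem{Eli74}
P.~Elias.
\newblock Efficient storage and retrieval by content and address of static files.
\newblock {\em Journal of the ACM}, 21(2):246--260, 1974.

\bibitem{FK84}
M.~L. Fredman and J.~Koml\'os.
\newblock On the size of separating systems and families of perfect hash functions.
\newblock {\em SIAM Journal on Algebraic and Discrete Methods}, 5(1):61--68, 1984.

\bibitem{GL88}
G.~H. Gonnet and P.-\AA. Larson.
\newblock External hashing with limited internal storage.
\newblock {\em Journal of the ACM}, 35(1):161--184, 1988.

\bibitem{LW16}
C.~Lenzen and R.~Wattenhofer.
\newblock Tight bounds for parallel randomized load balancing.
\newblock {\em Distributed Computing}, 29(2):127--142, 2016.

\bibitem{LMA15}
S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr.
\newblock Coded {MapReduce}.
\newblock arXiv:1512.01625, 2015.

\bibitem{Meh82}
K.~Mehlhorn.
\newblock On the program size of perfect and universal hash functions.
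\newblock In {\em IEEE Symposium on Foundations of Computer Science (FOCS)}, 1982.

\bibitem{MNSW98}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
\newblock On data structures and asymmetric communication complexity.
\newblock {\em Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem{Pat11}
M.~P\u{a}tra\c{s}cu.
\newblock Unifying the landscape of cell-probe lower bounds.
\newblock {\em SIAM Journal on Computing}, 40(3):827--847, 2011.

\bibitem{PVZ12}
J.~M. Phillips, E.~Verbin, and Q.~Zhang.
\newblock Lower bounds for number-in-hand multiparty communication complexity, made easy.
\newblock In {\em ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2012.

\bibitem{San20}
P.~Sanders.
\newblock Connecting {MapReduce} computations to realistic machine models.
\newblock arXiv:2002.07553, 2020.

\bibitem{SSM13}
P.~Sanders, S.~Schlag, and I.~M\"uller.
\newblock Communication efficient algorithms for fundamental big data problems.
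\newblock In {\em IEEE International Conference on Big Data}, pages 15--23, 2013.

\end{thebibliography}

\end{document}
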